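# Minimax limits of model-free structure discovery for partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Model-free structure selection aims to decide which variables act linearly on a response, which act nonlinearly, and which interact. We determine how strong these effects must be to be found. For an $\alpha$-Hölder regression function of $p$ variables and an unknown design density bounded above and below, the minimax separation rate for the complete structure is $n^{-\gamma+o(1)}$ with $\gamma=\min\{2\alpha/(4\alpha+p),\,\alpha/(p-1)\}$, for all $\alpha>0$ and $p\ge2$. For $\alpha\le1$ we also find the exponent for interactions up to any given order, which has up to three phases. For every smoothness and every order, including the pairwise interactions encoded by the Hessian, the classical testing exponent is attainable if and only if $p\le4\alpha+2$. The lower bounds rest on a new device that converts design-dependent interpolation rules into least favorable priors by extrapolating cumulants.

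**Keywords** Functional ANOVA · Interaction detection · Minimax separation rate · Partially linear models · Random design

## 1 Introduction

A partially linear model (PLM; Engle et al. 1986) combines an interpretable linear part with a flexible nonlinear part,
$$y=\mathbf x_{\mathcal L}^{\mathrm T}\boldsymbol\beta+h(\mathbf x_{\mathcal N})+\epsilon .$$
Its usefulness depends on knowing the sets $\mathcal L$ and $\mathcal N$ and the way in which $h$ splits into components. Zhang et al. (2011), Huang et al. (2012) and Lian et al. (2015) selected the two sets from data when $h$ is additive. He and Wang (2020) dropped additivity by learning the Hessian of the regression function. They established selection consistency for a fixed function, and observed that the Hessian also reveals interactions. Their theory does not say how many observations model-free discovery needs.

The natural benchmark is the nonparametric testing rate $n^{-2\alpha/(4\alpha+p)}$ (Ingster and Suslina 2003). Rates of this type were obtained for structural hypotheses by Abramovich et al. (2009) in white noise and by Comminges and Dalalyan (2013) under a known design. Lundborg et al. (2024) treated the significance of a variable under an unknown design with further smoothness conditions. For designs that are only bounded, the closest results concern estimation of the error variance. There, ignorance of the design is free when $\alpha\le1$ (Robins et al. 2008), and it changes the exponent when $\alpha>1$ and $p>4\alpha$ (Aronow and Lopatto 2026; Dobriban et al. 2026). We know of no sharp rate for interactions in this setting.

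In this paper, we find the minimax exponent for recovering the complete structure, for every smoothness and dimension. It leaves the benchmark at $p=4\alpha+2$, and for large $p$ it is close to the exponent for estimating the whole function. For $\alpha\le1$ we find the exponent for every interaction order. For example, pairwise interactions of a Lipschitz function of $p>6$ variables have rate $n^{-4/(3p+2)+o(1)}$, compared with $n^{-2/(p+4)+o(1)}$ under a known design. Unlike variance estimation, interaction detection pays for an unknown design even at low smoothness.

The main difficulty is the lower bound. A function lacking an interaction is a sum of terms, each constant along some coordinate axis. It cannot be perturbed inside a small cube, and a correction at one observation disturbs others far away. We follow these corrections along chains of thin tubes and reproduce them as joint cumulants of a random design density and a random regression function. Coupling the two in a prior goes back to Robins et al. (2009). From Aronow and Lopatto (2026) we borrow the idea of realizing interpolation formulas through such priors, the reweighting of the Poissonized prior, and the factorization over connected components. The cumulant construction and the interpolation rules are new.

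Section 2 defines the target and the selector. Section 3 states the results, Section 4 illustrates them, and Section 5 records what remains open. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Preambles

We observe $n$ independent copies of $(\mathbf x,y)$, where $\mathbf x=(x^1,\dots,x^p)$ has density $q$ on $\mathcal X=[0,1]^p$ and $y=f^*(\mathbf x)+\epsilon$. The dimension $p\ge2$ is fixed. Let $\mathcal S=\{1,\dots,p\}$, let $\|\cdot\|$ be the Lebesgue $L^2$ norm, and let $E_l$ integrate out $x^l$. Define the orthogonal projections
$$\Pi_A=\prod_{l\in A}(I-E_l)\quad(|A|\ge2),\qquad \Pi_{\{l\}}f=f-E_lf-12(x^l-\tfrac12)\langle f,x^l-\tfrac12\rangle,$$
and put $\Delta_A(f)=\|\Pi_Af\|$.

Thus $\Delta_{\{l\}}(f)$ is the distance from $f$ to the PLMs in which $x^l$ is linear. For $|A|\ge2$, $\Delta_A(f)$ is the distance to the sums of functions that each omit a variable in $A$. Its square is the interaction measure of Hooker (2004) and Liu and Owen (2006). For $2\le r\le p$, the *structure of order $r$* is
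$$\mathcal M_r(f)=\{A\subset\mathcal S:\ 1\le|A|\le r,\ \Delta_A(f)>0\}.$$
For smooth $f$, $\mathcal M_2$ lists the nonzero rows and nonzero off-diagonal entries of the Hessian. We call $\mathcal M_p$ the complete structure.

Set $\gamma_0=2\alpha/(4\alpha+p)$ and
$$
\gamma_r=\begin{cases}\gamma_0,&p\le4\alpha+2,\\[2pt] \dfrac{\alpha}{p-1},&4\alpha+2<p\le4\alpha+2^r-r,\\[8pt] \dfrac{2^r\alpha}{4\alpha+(2^r-1)p-r},&p>4\alpha+2^r-r.\end{cases}\tag{1}
$$
When $p>4\alpha+2$, $\gamma_r$ is the larger of the last two expressions, and $\gamma_r<\gamma_0$. Since $2^p\ge2p$, we have $\gamma_p=\min\{\gamma_0,\alpha/(p-1)\}$.

### 2.2 Proposed formulation

Take $\gamma=\gamma_r$ if $\alpha\le1$ and $\gamma=\gamma_p$ if $\alpha>1$. Put
$$\rho_n=n^{-\gamma}(\log n)^{2\alpha+1},\qquad m=\lceil n^{\gamma/\alpha}(\log n)^{-2}\rceil,\qquad \ell=1/m.$$
Divide $\mathcal X$ into cells of side $\ell$. Let $V$ consist of the functions that are polynomials of coordinatewise degree at most $\lceil\alpha\rceil$ on each cell, and let $V_A=V\cap\ker\Pi_A$. Split the sample into two halves, discarding a bounded number of observations whenever needed for divisibility. The selector is
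$$\widehat{\mathcal M}=\{A:\ 1\le|A|\le r,\ T_A>c_*\rho_n^2\},$$
where $c_*>0$ is a small constant and $T_A$ is computed as follows.

### 2.3 Computing algorithm

*Case 1: $p<4\alpha$.* Fit $\widehat f_1,\widehat f_2\in V$ by least squares on the two halves, and set $T_A=\langle\Pi_A\widehat f_1,\Pi_A\widehat f_2\rangle$.

In the other cases, divide each cell into subcells of side $\ell/k_n$, where $k_n=\lceil\max\{\log n,\ell n^{1/p}\}\rceil$. From each subcell containing at least two points of the second half, take the first two. Let $\mathbf D$ be the matrix that forms differences within these pairs. For a matrix $\mathbf B$, write $T(\mathbf B)=|\mathbf B\mathbf y|^2/\|\mathbf B\|_F^2$.

*Case 2: $p\ge4\alpha$ and $\gamma\le\alpha/(p-1)$.* Let $\mathbf R$ map $\mathbf y$ to the second-half residuals from the first-half least squares fit in $V_A$. Set $T_A=T(\mathbf R)-T(\mathbf{DR})$.

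*Case 3: $\gamma>\alpha/(p-1)$.* Here $\alpha\le1$ and $p>4\alpha+2$. Let $a=|A|$, and split the sample into $2^a$ equal parts indexed by $v\in\{0,1\}^A$. A tuple $(\mathbf x_v)$, with one point from each part, is a *box* if the $l$th cell index of $\mathbf x_v$ depends only on $v_l$ for $l\in A$, and does not depend on $v$ for $l\notin A$. Let $U_A$ be the average over all boxes of
$$2^{-a}\Big(\sum_v(-1)^{|v|}y_v\Big)^2 .\tag{2}$$
For $A=\{l\}$, replace $y$ by $y-\beta x^l$ and minimize the average over $|\beta|\le3c_0$, with $c_0$ as in Assumption 1 below. Set $T_A=U_A-T(\mathbf{DR}_0)$, where $\mathbf R_0$ extracts the second-half responses.

Undefined statistics are set to zero. For fixed $p$, all steps take time polynomial in $n$.

## 3 Asymptotic theory

Fix $\alpha,c_0,c_2>0$ and $c_1>1$. For integer $\alpha$, $C^\alpha$ means $C^{\alpha-1,1}$.

**Assumption 1** $\|f^*\|_{C^\alpha}\le c_0$.

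**Assumption 2** $c_1^{-1}\le q\le c_1$.

**Assumption 3** $E(\epsilon\mid\mathbf x)=0$, $E(\epsilon^2\mid\mathbf x)=\sigma^2$ for an unknown constant $\sigma^2$, and $E(\epsilon^4\mid\mathbf x)\le c_2$.

**Assumption 4** $\Delta_A(f^*)\ge\rho$ for every $A\in\mathcal M_r(f^*)$.

Let $\mathcal R_n(\rho)=\inf\sup P\{\widetilde{\mathcal M}\ne\mathcal M_r(f^*)\}$. The infimum is over all selectors $\widetilde{\mathcal M}$, and the supremum is over all distributions satisfying Assumptions 1–4.

**Theorem 1** *For sufficiently small $c_*$, $P\{\widehat{\mathcal M}=\mathcal M_r(f^*)\}\to1$ uniformly under Assumptions 1–4 with $\rho=\rho_n$.*

The next theorem is the main result. It shows that no selector has a better exponent.

**Theorem 2** *Suppose that $r=p$, or $\alpha\le1$, or $p\le4\alpha+2$. Then*
$$\mathcal R_n\big(n^{-\gamma_r}(\log n)^{2\alpha+1}\big)\to0,\qquad \liminf_{n\to\infty}\mathcal R_n(n^{-\gamma'})\ge\tfrac12\quad\text{for every }\gamma'>\gamma_r .$$

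The lower bound uses Gaussian errors and densities converging uniformly to one. When $p>4\alpha+2$, it holds even if $\sigma^2$ is known.

**Theorem 3** *Let $\alpha>0$ and $2\le r\le p$ be arbitrary. If $q$ is known, the conclusions of Theorem 2 hold with $\gamma_0$ in place of $\gamma_r$. If $q$ is unknown and $p>4\alpha+2$, then $\liminf\mathcal R_n(n^{-\gamma'})\ge1/2$ for some $\gamma'<\gamma_0$.*

Hence ignorance of the design changes the exponent exactly when $p>4\alpha+2$.

The phases in (1) have a geometric meaning. An effect of size $\rho$ requires resolution $\ell\approx\rho^{1/\alpha}$, and a row of cells holds about $n\ell^{p-1}$ points. When this number is large, the model without the interaction can be fitted, which gives the exponent $\alpha/(p-1)$. When it is small, that model interpolates almost all the data. For $\alpha\le1$, the remaining information lies in rare configurations that obstruct interpolation. The most frequent are boxes, and about $\rho^{-4}$ of them are needed.

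## 4 Numerical illustration

Finding effects of size $\rho$ takes $\rho^{-1/\gamma+o(1)}$ observations. Table 1 evaluates $1/\gamma$ from the formulas above; it is not a simulation. The last column refers to estimating $f^*$ to accuracy $\rho$ (Stone 1982).

**Table 1** Sample size exponents for Lipschitz functions

| $p$ | Known design | $r=2$ | $r=3$ | $r=p$ | Estimation |
|---|---|---|---|---|---|
| 6 | 5 | 5 | 5 | 5 | 8 |
| 9 | 6.5 | 7.25 | 8 | 8 | 11 |
| 13 | 8.5 | 10.25 | 11.5 | 12 | 15 |
| 50 | 27 | 38 | 43.875 | 49 | 52 |

For large $p$, not knowing the design nearly squares the sample size needed for the complete structure.

## 5 Summary

We have determined the minimax exponent for the complete structure at every smoothness, and for every order when $\alpha\le1$. We have also located, in all cases, the dimension beyond which an unknown design is costly.

One region remains open. For $\alpha>1$, $r<p$ and $p>4\alpha+2$, we show only that the exponent is at least $\alpha/(p-1)$ and strictly below $\gamma_0$. Subpolynomial factors are not determined. The least favorable densities are discontinuous, so faster rates may be possible under a smoothness condition on $q$ such as that of He and Wang (2020).

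## Appendix: technical proofs

Constants $c,C$ and implied constants do not depend on $n$, which is taken large. Stochastic orders are uniform over the model.

### Proof of Theorem 1

Write $\rho=\rho_n$ and $\Delta=\Delta_A(f^*)$. Since $\gamma\le\gamma_0$,
$$\ell^\alpha=o(\rho),\qquad n\rho^2\to\infty,\qquad n^2(\ell/\log n)^p\rho^4\to\infty.\tag{3}$$
It suffices to show that $T_A=o_P(\rho^2)$ if $\Delta=0$, and that $P(T_A>c\rho^2)\to1$ if $\Delta\ge\rho$.

We use a consequence of the matrix Chernoff inequality (Tropp 2012). Suppose that $\|v\|_\infty^2\le D_n\|v\|^2$ on a linear space, with $D_n=o(n/\log n)$. Then, with probability tending to one, the mean of $v^2$ on each half lies between $\frac12\int v^2q$ and $2\int v^2q$ for every $v$ in the space. We work on this event in Cases 1 and 2.

For $V$ one can take $D_n=Cm^p$. For $V_A$ one can take $D_n=Cm^{p-1}$. Indeed, choose a univariate orthonormal basis containing the constant function. Its squares sum to at most $Cm$, and $V_A$ lies in the span of the tensor products with at least one constant factor.

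*Case 1.* Here $m^p=o(n/\log n)$. Given the design, the two fits are independent. Their means are within $C\ell^\alpha$ of $f^*$ in $L^2$, and their covariance operators on $V$ are at most $C/n$. By (3),
$$T_A=\Delta^2+O(\Delta\ell^\alpha+\ell^{2\alpha})+O_P\Big(\frac{\Delta+\ell^\alpha}{\sqrt n}+\frac{m^{p/2}}n\Big)=\Delta^2+o_P(\Delta^2+\rho^2).\tag{4}$$

*Case 2.* Let $\mathbf B$ depend only on the design, and put $\mu(\mathbf B)=|\mathbf B\mathbf f^*|^2/\|\mathbf B\|_F^2$, where $\mathbf f^*$ is the vector of regression values. By Assumption 3, $T(\mathbf B)$ has conditional mean $\sigma^2+\mu(\mathbf B)$ and conditional variance at most $C\{1+\mu(\mathbf B)\}\|\mathbf B\|_{\rm op}^2/\|\mathbf B\|_F^2$.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). Chebyshev's inequality therefore shows that, with probability tending to one, the number of selected pairs is of order
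$$N_0=n^2(\ell/k_n)^p\asymp\min\{n,\ n^2(\ell/\log n)^p\}.$$
By (3) and $\gamma\le1/4$, $N_0\rho^4\to\infty$. The matrix $\mathbf R$ contains an identity block, and $\|\mathbf R\|_{\rm op}\le3$. Thus $\|\mathbf R\|_F^2\asymp n$ and $\|\mathbf{DR}\|_F^2\gtrsim N_0$, and both matrices satisfy
$$T(\mathbf B)=\sigma^2+\mu(\mathbf B)+o_P\{\rho^2+\mu(\mathbf B)\}.\tag{5}$$

Let $\bar v\in V_A$ be the first-half fit to the noiseless values, and put $e=f^*-\bar v$. Then $\|e\|\ge\Delta$. The function $(I-\Pi_A)f^*$ is a signed sum of partial averages of $f^*$, plus a linear term if $|A|=1$. It is therefore uniformly within $C\ell^\alpha$ of some $v_0\in V_A$. Consequently $\|e\|\lesssim\ell^\alpha$ if $\Delta=0$.

In general $\|\bar v-v_0\|\le2\|e\|+C\ell^\alpha$, so $\|e\|_\infty^2\lesssim1+m^{p-1}(\|e\|^2+\ell^{2\alpha})$. Chebyshev's inequality on the second half gives
$$\frac2n|\mathbf R\mathbf f^*|^2=\int e^2q+o_P(\|e\|^2+\rho^2).$$

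On each cell, $e$ is a polynomial of bounded degree plus $O(\ell^\alpha)$. For $\mathbf x,\mathbf x'$ in one subcell, equivalence of norms on polynomials yields
$$\{e(\mathbf x)-e(\mathbf x')\}^2\lesssim k_n^{-2}\ell^{-p}\int_{\rm cell}e^2+\ell^{2\alpha}.$$
Sum over all pairs sharing a subcell and apply Markov's inequality. This gives $\mu(\mathbf{DR})=O_P(k_n^{-2}\|e\|^2+\ell^{2\alpha})$. By (5), $T_A$ lies between $c\|e\|^2$ and $C\|e\|^2$ up to $o_P(\|e\|^2+\rho^2)$, as required.

*Case 3.* Since $\alpha\le1$, the argument for (5) gives $T(\mathbf{DR}_0)=\sigma^2+o_P(\rho^2)$. The expected number of boxes is of order $N_a=n^{2^a}\ell^{2^ap-p-a}$. We have $N_a\rho^4\to\infty$, because
$$\frac{2^a\alpha}{4\alpha+(2^a-1)p-a}=\frac{\alpha}{p-(p-4\alpha+a)2^{-a}}$$
is nonincreasing in $a$ and equals $\gamma$ at $a=r$.

Consider two tuples that share exactly the observations indexed by a nonempty set $W\subset\{0,1\}^A$. Let $b$ be the number of coordinates that vary over $W$. The expected number of such pairs in which both tuples are boxes is at most
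$$CN_a(n\ell^p)^{2^a-|W|}\ell^{-(a-b)}\le CN_a,$$
since $n\ell^p\le\ell$ and $2^a-|W|\ge2^a-2^b\ge a-b$. A sum over boxes of any statistic with bounded conditional second moment thus has variance $O(N_a)$. Hence the average of (2) equals its expectation given a box, up to $O_P(N_a^{-1/2})=o_P(\rho^2)$.

That expectation is $\sigma^2$ plus the expectation of (2) with $f^*(\mathbf x_v)$ in place of $y_v$. Replacing $q$ by the uniform density changes the latter term by at most a constant factor. A uniform box can be generated as follows. Draw two uniform values for each coordinate in $A$ and one for each other coordinate, and then move each of the resulting $2^a$ corners uniformly within its cell.

Before the move, the expectation is $\|\prod_{l\in A}(I-E_l)f^*\|^2$. The move changes its square root by $O(\ell^\alpha)$. For $A=\{l\}$ the same argument applies to $f^*-\beta x^l$, uniformly in bounded $\beta$ because the statistic is quadratic in $\beta$. Moreover $\min_{|\beta|\le3c_0}\|(I-E_l)(f^*-\beta x^l)\|=\Delta$. So $T_A$ lies between $c\Delta^2$ and $C\Delta^2$ up to $o_P(\rho^2)$. □

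### Reduction and the classical lower bound

By rescaling $y$, assume that $c_2=3$. Fix $A=\{1,\dots,r\}$, and call $f$ *null* if $\Pi_Af=0$. Let
$$f_0=c\sum_{1\le|B|\le r,\ B\ne A}\ \prod_{l\in B}\{(x^l)^2-\tfrac13\},$$
with $c>0$ so small that $\|f_0\|_{C^\alpha}\le c_0/2$. Then $f_0$ is null, and $\Delta_B(f_0)>0$ for every other $B$ of size at most $r$.

We take $f^*=f_0+f$ with $\|f\|_{C^\alpha}=o_P(1)$, and subtract $f_0$ from the responses. To prove $\liminf\mathcal R_n(\rho)\ge1/2$, it suffices to give two priors whose data distributions have total variation distance $o(1)$, with $f$ null under the first and $P\{\Delta_A(f)\ge\rho\}\to1$ under the second.

Choose a smooth $\varphi$ supported in $[-1,1]^p$ with $\sum_{\mathbf k\in\mathbb Z^p}\varphi(\cdot-\mathbf k)^2=1$. For independent standard normal $\xi_{\mathbf k}$, set
$$g_{\kappa,b}(\mathbf x)=\kappa\sum_{\mathbf k}\xi_{\mathbf k}\varphi(\mathbf x/b-\mathbf k).$$
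Here $\|g_{\kappa,b}\|^2$ has mean $\kappa^2$ and variance $O(\kappa^4b^p)$, while $E\|E_lg_{\kappa,b}\|^2=O(\kappa^2b)$. Thus, if $b$ is a negative power of $n$,
$$\Delta_A(g_{\kappa,b})=\kappa\{1+o_P(1)\},\qquad\|g_{\kappa,b}\|_{C^\alpha}=O_P(\kappa b^{-\alpha}\sqrt{\log n}).\tag{6}$$

Let $\gamma'>\gamma_0$, $b=n^{-\gamma_0/\alpha}$, $\kappa=n^{-(\gamma_0+\gamma')/2}$ and $q=1$. With Gaussian errors, compare $(f,\sigma^2)=(0,1)$ and $(g_{\kappa,b},1-\kappa^2)$. Given the design, the responses are centered Gaussian with covariances $I$ and $I+\Sigma$. The matrix $\Sigma$ has zero diagonal, and $E\|\Sigma\|_F^2\lesssim n^2b^p\kappa^4\to0$. The Kullback–Leibler divergence is at most $\|\Sigma\|_F^2$ when $\|\Sigma\|_F\le1/2$. Hence
$$\liminf\mathcal R_n(n^{-\gamma'})\ge\tfrac12\quad\text{for all }\gamma'>\gamma_0,\ \text{even if }q\text{ is known}.\tag{7}$$

### From interpolation rules to priors

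From now on, fix any $\gamma\ge\alpha/(p-1)$, any $\eta>0$, and an integer $K>1/\eta$. Put
$$\kappa=n^{-\gamma-4\alpha\eta},\qquad w=n^{-1/(p-1)-\eta},\qquad\delta_0=n^{-\gamma/\alpha-2\eta}=o(w).$$
For $l\le r$, let $d_l$ be the sup-distance in the coordinates other than $l$. Two points are *adjacent* if $d_l\le w$ for some $l\le r$. This divides a finite configuration into *components*.

For a Poisson process of intensity at most $3n$, the expected number of connected sets of $K+1$ points is $O\{n(nw^{p-1})^K\}=o(1)$. So, with probability tending to one, the configuration is *regular*: it has at most $4n$ points, and each component has at most $K$.

A random function, possibly vector valued, is *local* if its restrictions to two finite sets are independent whenever no point of one is adjacent to a point of the other. Pointwise functions of independent local functions are local.

A *diagram* is a finite connected multigraph without loops. One or two of its leaves are *signal vertices*, and the other vertices are *design vertices*. It carries the following data.

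- Each edge has a local pair of random functions, one attached to each endpoint. The pair takes finitely many values and has the same law as its negative. Different edges are independent.
- At a design vertex $v$, the attached functions are bounded by one. Their product, times a deterministic function bounded by one, is denoted by $X_v$.
- At a signal vertex $v$, the attached function $h_v$ is null and satisfies $\|h_v\|_{C^\alpha}\le Cn^{-\alpha\eta}$.

For a configuration $N=(\mathbf x_1,\dots,\mathbf x_k)$ and $\omega\in\mathbb R^k$, the *value* of the diagram is
$$E\prod_{v\ \rm design}\Big(\sum_eX_v(\mathbf x_e)\Big)\prod_{v\ \rm signal}\Big(\mathrm i\sum_e\omega_eh_v(\mathbf x_e)\Big).\tag{8}$$
Call $Q(N,\omega)$ *admissible* if a single real linear combination of such values equals it for all $k\le K$. The number of diagrams, their sizes and the coefficients must be bounded independently of $n$.

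**Lemma 1** *If $Q$ is admissible, there are finitely valued local pairs $(Z^\pm,f^\pm)$ with $f^\pm$ null and $\|Z^\pm\|_\infty+\|f^\pm\|_{C^\alpha}\le Cn^{-c}$, such that*
$$\Phi^\pm(N,\omega)=E\exp\sum_e\{Z^\pm(\mathbf x_e)+\mathrm i\omega_ef^\pm(\mathbf x_e)\}$$
*satisfy $\Phi^+=\Phi^-\exp\{Q+O(n^{-4})\}$, uniformly for $k\le K$ and $|\omega|_\infty\le\log n$.*

*Proof.* Adding independent pairs multiplies their transforms. It is therefore enough to treat one diagram, with coefficient $\theta$, with $u$ design vertices, and with $u'$ vertices in all.

Put $\tau=n^{-\alpha\eta/(u+1)}$, and fix $s\ge1$ with $(\tau\log n)^{s+1}=O(n^{-4})$. Inverting a Vandermonde matrix over the rationals gives integers $z\ge1$ and $z_0,\dots,z_s$ such that
$$\sum_{t=0}^sz_tt^j=z\,1\{j=1\},\qquad0\le j\le s.\tag{9}$$
Multiply every $X_v$ by $\tau$, and one signal function by $\theta z^{-u'}\tau^{-u}$. All vertex functions now have norm $O(\tau)$ in their respective norms. Let $Y_v$ be the resulting factors in (8). Then $|Y_v|\le C\tau\log n$ and $z^{u'}E\prod_vY_v=Q$.

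Every nonempty proper subproduct of the $Y_v$ has mean zero. Indeed, some edge leaves the corresponding vertex set, and negating its pair reverses the sign of the subproduct without changing the law. Therefore $\Psi(\mathbf t)=\log E\exp\sum_vt_vY_v$ satisfies
$$\partial_1\cdots\partial_{u'}\Psi(0)=E\prod_vY_v.$$
The function $\Psi$ is holomorphic and bounded on a polydisc of radius $c/(\tau\log n)$. Apply (9) in each variable to its Taylor polynomial of degree $s$, and bound the remainder by Cauchy's estimate. This yields
$$\sum_{\mathbf t\in\{0,\dots,s\}^{u'}}z_{\mathbf t}\Psi(\mathbf t)=Q+O(n^{-4}),\qquad z_{\mathbf t}=\prod_vz_{t_v}.$$
For each $\mathbf t$, take $|z_{\mathbf t}|$ independent copies of $(\sum_{\rm design}t_vX_v,\ \sum_{\rm signal}t_vh_v)$. Let $(Z^+,f^+)$ be the sum of the copies with $z_{\mathbf t}>0$, and let $(Z^-,f^-)$ be the sum of the others. The last display is then $\log\Phi^+-\log\Phi^-$. □

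In the next lemma, deterministic objects count as Gaussian.

**Lemma 2** *Let $g$ be a local Gaussian function with $\|g\|_{C^\alpha}=o_P(1)$ and $P\{\Delta_A(g)\ge\rho\}\to1$. For each configuration $N$ of at most $K$ points, let $F_N$ be a Gaussian vector indexed by $N$, and suppose that $\log Ee^{\mathrm i\omega\cdot F_N}$ is admissible. Assume that all means and variances are uniformly bounded.*

*Let $\mathcal K(N)$ be the Kullback–Leibler divergence between the laws of $F_N+\boldsymbol\epsilon$ and $g|_N+\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is independent standard normal noise. Suppose that the sum of $\mathcal K(N)$ over components of size at most $K$ is $o_P(1)$, uniformly over Poisson designs of intensity at most $3n$. Then $\liminf\mathcal R_n(\rho)\ge1/2$.*

*Proof.* Apply Lemma 1, with $g$ independent of the resulting pairs. Take $(Z,f)=(Z^+,f^+)$ for the first prior and $(Z,f)=(Z^-,f^-+g)$ for the second. Reweight each prior proportionally to $\exp(2n\int e^Z)$. This preserves the deterministic bounds of Lemma 1 and the law of $g$.

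Observe a Poisson design of intensity $2ne^Z$, with responses $f(\mathbf x)+N(0,1)$. With probability tending to one, this experiment supplies $n$ independent observations with design density $e^Z/\int e^Z=1+o(1)$. So it suffices to compare the two Poisson mixtures.

The reweighting cancels the Poisson normalizing factor. Writing $\phi$ for the standard normal density, the mixture density at a configuration of $k$ points is a constant times
$$(2n)^kE\prod_ee^{Z(\mathbf x_e)}\phi\{y_e-f(\mathbf x_e)\},$$
where the expectation is under the unweighted prior. By locality, it factorizes over components. On regular configurations, Lemma 1 with $\omega=0$ shows that the ratio of the two design densities is a constant times $1+O(n^{-3})$. Both mixtures give these configurations probability $1-o(1)$. Hence the design laws have total variation distance $o(1)$.

Condition on a regular design. Responses in different components are independent. On a component $N$, let $H$ be a vector with characteristic function $\Phi^-(N,\omega)/\Phi^-(N,0)$. It has the posterior law of $f^-|_N$, so it is bounded. Under the second prior the responses have the law of $H+g|_N+\boldsymbol\epsilon$, with independent summands.

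Under the first prior, their characteristic function is within $O(n^{-4})$ of that of $H+F_N+\boldsymbol\epsilon$ for $|\omega|_\infty\le\log n$. Both characteristic functions are bounded by $e^{-|\omega|^2/2}$. By Fourier inversion, the densities differ uniformly by $O(n^{-3})$. Both have mass $o(n^{-3})$ outside $[-\log n,\log n]^{|N|}$, so their total variation distance is $o(n^{-2})$.

These errors sum to $o(1)$ over components. Data processing, additivity of the divergence and Pinsker's inequality bound the remaining distance by $\{\sum_N\mathcal K(N)\}^{1/2}=o_P(1)$. □

### Obstructions to interpolation

Set $J_1=pK^2+1$ and $\delta_j=\delta_0n^{-j\eta/J_1}$ for $0\le j\le J$. We use two constructions.

*Construction I* applies when $r=p$. Take $J=J_1$ and $g=\kappa\prod_l\chi(x^l)$. Here $\chi(t)=\chi_0\{(t-\frac12)/\delta_J\}$, where $\chi_0$ is smooth, takes values in $[0,1]$, and equals zero on $(-\infty,-1]$ and one on $[1,\infty)$.

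*Construction II* applies for every $r$. Take $g=g_{\kappa,w/4}$ and write $\delta_*=\delta_{J-J_1}$. If $\alpha>1$, let $J=J_1$. If $\alpha\le1$, fix $J\ge J_1$ so large that $\delta_*\le1/n$.

In both, $g$ is local, $\|g\|_{C^\alpha}=o_P(1)$, and $\Delta_A(g)\ge c\kappa$ with probability tending to one. For Construction I this follows from $\kappa\delta_{J_1}^{-\alpha}=n^{-\alpha\eta}$ and $\Delta_A(g)\sim2^{-p}\kappa$. For Construction II it follows from (6).

Say that two points are *$l$-linked at level $j$*, for $l\le r$, if after deleting coordinate $l$ they lie in equal or touching cubes of the grid of side $\delta_j$. Being linked is implied by $d_l\le\delta_j$ and implies $d_l\le2\delta_j$. A *group* is a connected component under the level-0 links. Each group lies within a component.

A level $j\ge1$ is *stable* for a set of at most $K$ points if all its links, and all the indicators $1\{|x_e^l-\frac12|\le\delta_j\}$, are the same as at level $j-1$. There are at most $pK^2$ such quantities, each monotone in $j$. So any $J_1$ consecutive positive levels include a stable one.

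At a stable level, linked points have $d_l\le2\delta_j$ and unlinked points have $d_l>\delta_{j-1}\gg\delta_j$. Thus $l$-linkage is an equivalence relation. Points linked in two directions are within $2\delta_j$ in every coordinate, so they are linked in all directions. We call the classes of this last relation *clusters*.

In Construction I, direction $l$ is *free* at $\mathbf x$ if $|x^l-\frac12|>\delta_j$. In Construction II, all directions $l\le r$ are free. At a stable level, $l$-linked points agree on which directions other than $l$ are free.

A *stopping set* is a nonempty set of at most $K$ points, with a stable level, such that the points lie in distinct clusters and each is linked to another of them in each of its free directions. The name and the associated peeling argument come from coding theory (Di et al. 2002). Similar configurations obstruct interpolation by ridge functions (Braess and Pinkus 1993).

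**Lemma 3** *For a Poisson design of intensity at most $3n$, the expected number of stopping sets connected by their links is $o(1)$ in Construction I, and $O(n^{2^r}\delta_0^{2^rp-p-r})$ in Construction II.*

*Proof.* Fix the size $k$, the level $j$, and the pattern of links and free directions. There are boundedly many choices. For each coordinate $l$, divide the points into *$l$-classes*, connected by links in directions other than $l$. Within a class, coordinate $l$ varies by at most $2K\delta_j$.

In Construction I, a class on which $l$ is not free has that coordinate within $\delta_j$ of $1/2$. Let $\nu$ count the remaining classes, over all $l$. The expected number of sets with the given pattern is $O(n^k\delta_0^{kp-\nu})$.

If a point has $a$ free directions, its neighbors in these directions are distinct. So each of its $a$ free classes has at least $a$ members. Summing the reciprocals of these class sizes over all points gives $\nu\le k$. The expectation is thus $O\{(n\delta_0^{p-1})^k\}=o(1)$.

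In Construction II, we first claim that a nonempty subset in which every point has a neighbor in each of $a$ given directions has at least $2^a$ points. Take two points linked in one of these directions, say $l$. They lie in different clusters, so their $l$th coordinates differ by more than $\delta_{j-1}>4K\delta_j$. The sets reachable from them through the other $a-1$ directions are therefore disjoint. The claim follows by induction.

Hence $k\ge2^r$, and every $l$-class with $l\le r$ has at least $2^{r-1}$ points. For each $l>r$ there is a single class. The expected number of sets is therefore at most
$$C\big(n\delta_0^{\,p-r/2^{r-1}}\big)^k\delta_0^{-(p-r)}.$$
The quantity in parentheses is at most $n\delta_0^{p-1}\le1$, so the bound is largest at $k=2^r$. □

**Lemma 4** *In each construction there are vectors $F_N$, linear in $g$, for which $\log Ee^{\mathrm i\omega\cdot F_N}$ is admissible and the following holds. On a group containing a stopping set, $F_N=0$. On any other group:*

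1. *In Construction I, $F_N=g$.*
2. *In Construction II, the entry of $F_N$ at $\mathbf x_e$ is an average of values of $g$ at points of $N$ within sup-distance $2\delta_*$ of $\mathbf x_e$.*

*Proof.* *Step 1: tubes.* Fix a smooth $\zeta$ equal to one on $[-3,3]^{p-1}$ and supported in $[-4,4]^{p-1}$. Define the null function
$$b_l^j(\mathbf x,\mathbf x')=\zeta\{(\mathbf x'_{-l}-\mathbf c)/\delta_j\}$$
of $\mathbf x'$, where $\mathbf c$ is the center of the level-$j$ cube containing $\mathbf x_{-l}$. Suppose that $j$ is stable for the group of $\mathbf x$. Then, on all of $N$, $b_l^j(\mathbf x,\cdot)$ equals the indicator of being $l$-linked to $\mathbf x$.

Consider an ordered group without a stopping set, and a stable level. Every nonempty family of clusters contains a cluster with a free direction $l$ in which it is linked to no other member. We can remove that cluster, interpolate on the rest by induction, and then correct the residual on it using $b_l^j$. The correction leaves the rest of the family and all other groups unchanged. Choices are made by taking the first available index.

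*Step 2: Construction I.* Use the first stable level. For $B\subset\mathcal S$ put $\chi_B=\prod_{l\in B}\chi(x^l)$. For a cluster $\mathcal C$, let $I(\mathcal C)$ be its set of nonfree directions. On $\mathcal C$, $g$ equals either zero or $\kappa\chi_{I(\mathcal C)}$.

Inductively, the residual on $\mathcal C$ is an integer combination of the $\kappa\chi_B$ with $B\subset I(\mathcal C)$. We correct it with terms
$$\kappa\,\chi_B(\cdot)\,b_l^j(\mathbf x_e,\cdot),\qquad l\notin B,\tag{10}$$
where $\mathbf x_e\in\mathcal C$ and $l$ is the free direction from Step 1. These terms are null because they omit $x^l$. Any other cluster $\mathcal C'$ that they affect is $l$-linked to $\mathcal C$, so $B\subset I(\mathcal C')$. This maintains the induction and gives exact interpolation.

*Step 3: Construction II.* Let $j_1<\dots<j_T$ be the stable levels. Then $j_1\le J_1$, consecutive ones differ by at most $J_1$, and $\delta_{j_T}\le\delta_*$. Let $e_t$ be the first member of the cluster of $e$ at level $j_t$. Write
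$$g(\mathbf x_{e_T})=g(\mathbf x_{e_1})+\sum_{t=2}^T\{g(\mathbf x_{e_t})-g(\mathbf x_{e_{t-1}})\}.$$
Clusters are nested, so the $t$th term is constant on the clusters of level $j_t$. Interpolate it at that level by Step 1.

For $v\in\{0,1,2\}^p$, let $a_{j,v}(\mathbf x)$ be the center of the cube containing $\mathbf x$ in the grid $3\delta_j\mathbb Z^p+\delta_jv$. Two points within $2\delta_j$ have the same center for some $v$. In that case $g(\mathbf x)-g(\mathbf x')=G(\mathbf x)-G(\mathbf x')$, where $G=g-g\circ a_{j,v}$. The interpolant is therefore an integer combination of terms
$$G(\mathbf x_{e'})\,b_l^j(\mathbf x_e,\cdot)\tag{11}$$
of two types, to which we assign sizes $s_G$:

- $G=g$ and $j\le J_1$, with $s_G=\kappa$;
- $G=g-g\circ a_{j',v}$ and $j'<j\le j'+J_1$, with $s_G=\kappa\delta_{j'}/w$.

In both cases $G=\sum_{\mathbf k}\xi_{\mathbf k}G_{\mathbf k}$ with $\sum_{\mathbf k}|G_{\mathbf k}|\le Cs_G$. Moreover,
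$$s_G\delta_j^{-\alpha}\le\kappa\delta_0^{-\alpha}n^{\alpha\eta}=n^{-\alpha\eta}.\tag{12}$$
This is immediate for $j\le J_1$. Larger $j$ occur only if $\alpha\le1$, and then it follows from $\delta_j\ge\delta_{j'}n^{-\eta}$ and $\delta_{j'}^{1-\alpha}/w\le\delta_0^{-\alpha}$.

In either construction, define $F_N$ by averaging over the orderings of each group and summing over groups, with zero contribution from groups containing a stopping set. It remains to prove admissibility.

*Step 4: connected expansion.* Call the following indicators *bits*: the links, $1\{a_{j,v}(\mathbf x)=a_{j,v}(\mathbf x')\}$, $1\{|x^l-\frac12|\le\delta_j\}$ and $1\{x^l>\frac12\}$. For an ordered group, the coefficients of (10) and (11) are bounded functions of boundedly many bits. They are therefore polynomials in the bits, with bounded degrees and coefficients.

Write the sum over groups as a sum over tuples of distinct points, times the indicators that the tuple is connected at level 0 and that no other point is linked to it.

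By inclusion–exclusion over spanning trees, the first indicator is a polynomial each of whose monomials connects the tuple. The second is $\prod_{\mathbf x}\{1-u(\mathbf x)\}$ over the other points, where $u(\mathbf x)$ is a polynomial without constant term in the links from $\mathbf x$ to the tuple. Expanding this product introduces at most $K$ further points, each joined to the tuple.

Finally, inclusion–exclusion over coincidences replaces sums over distinct points by unrestricted sums. This only identifies vertices, and any resulting loop is a deterministic vertex weight.

Consequently $\omega\cdot F_N$ is a bounded combination of boundedly many unrestricted sums, each indexed by a connected graph of bounded size. Its edges carry two-point bits, its vertices carry bounded weights, and it has one factor (10) or (11) paired with $\omega$.

*Step 5: realizing the edges.* Give the cubes of the relevant grid independent uniform signs, afresh for each edge. Let $X(\mathbf x)$ be the sign of the cube containing $\mathbf x$, or containing $\mathbf x_{-l}$ for a grid that omits coordinate $l$.

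- An equal-center bit is $EX(\mathbf x)X(\mathbf x')$.
- A link is $3^{p-1}EX(\mathbf x)X'(\mathbf x')$, where $X'$ averages the signs of the equal or touching cubes.
- A tube is $b_l^j(\mathbf x,\mathbf x')=EX(\mathbf x)h(\mathbf x')$, where $h(\mathbf x')$ is the signed sum of $\zeta\{(\mathbf x'_{-l}-\mathbf c)/\delta_j\}$ over all centers $\mathbf c$. This $h$ is null, and $\|h\|_{C^\alpha}\le C\delta_j^{-\alpha}$ by bounded overlap.

All these pairs are symmetric, and they are local because $\delta_0=o(w)$.

In Construction I the log characteristic function is $\mathrm i\omega\cdot F_N$. The signal function $\kappa\chi_Bh$ is null and has norm at most $C\kappa\delta_J^{-\alpha}=Cn^{-\alpha\eta}$. This proves admissibility.

In Construction II the log characteristic function is $\frac12E(\mathrm i\omega\cdot F_N)^2$. Each term consists of two graphs, joined by a covariance $EG(\mathbf x)G'(\mathbf x')$. Replacing the $\xi_{\mathbf k}$ by independent signs preserves this covariance. So it equals $Cs_Gs_{G'}$ times the kernel of an edge carrying a symmetric local pair bounded by one. Move $s_G$ and $s_{G'}$ to the two signal functions. By (12), the result is a diagram. □

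### Proof of Theorem 2

The upper bound is Theorem 1. For $p\le4\alpha+2$ the lower bound is (7). Otherwise take $\gamma=\gamma_r\ge\alpha/(p-1)$, and choose $\eta$ so that $\gamma+4\alpha\eta<\gamma'$. Then $\kappa\gg n^{-\gamma'}$, and it remains to check the divergence condition of Lemma 2.

If $r=p$, use Construction I. Every stopping set contains a connected one. By Lemma 3, with probability tending to one there is none, and then every $\mathcal K(N)$ vanishes.

For Construction II and any $\alpha$, let $\Sigma_F$ and $\Sigma_g$ be the covariance matrices of $F_N$ and $g|_N$. The formula for the symmetrized Gaussian divergence gives $\mathcal K(N)\le\frac12\|\Sigma_F-\Sigma_g\|_F^2$. This is $O(\kappa^4)$ if $N$ contains a stopping set. Otherwise, by Lemma 4, it vanishes unless $N$ has two points within $2\delta_*$, in which case it is $O\{\kappa^4(\delta_*/w)^2\}$. By Lemma 3,
$$E\sum_N\mathcal K(N)\lesssim\kappa^4n^{2^r}\delta_0^{2^rp-p-r}+\kappa^4n^2\delta_*^p(\delta_*/w)^2.\tag{13}$$
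The first term tends to zero because $\gamma\{4\alpha+(2^r-1)p-r\}\ge2^r\alpha$ and $\eta>0$. If $\alpha\le1$, then $\delta_*\le1/n$, and the second term is at most $\kappa^4$. Lemma 2 completes the proof. □

### Proof of Theorem 3

Suppose that $q$ is known. The lower bound is (7). For the upper bound, take $\gamma=\gamma_0$ in Section 2.2 and use the statistic of Case 1, replacing each least squares fit by
$$\frac2n\sum_i\frac{y_i}{q(\mathbf x_i)}\sum_k\psi_k(\mathbf x_i)\psi_k .$$
Here $i$ runs over one half and $(\psi_k)$ is an orthonormal basis of $V$. The mean is the projection of $f^*$ onto $V$, and the covariance operator is at most $C/n$. So (4) holds for every $p$.

Now let $q$ be unknown and $p>4\alpha+2$. Use Construction II, and bound $\delta_*$ by $\delta_0$ in (13). Both terms are then powers of $n$, with exponents continuous in $(\gamma,\eta)$. At $(\gamma_0,0)$ these exponents are
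$$2^r-\frac{\gamma_0}{\alpha}\{4\alpha+(2^r-1)p-r\}\qquad\text{and}\qquad 2\Big(\frac1{p-1}-\frac{\gamma_0}\alpha\Big).$$
Both are negative, because $\gamma_0>\gamma_r$. We may therefore choose $\gamma\in(\alpha/(p-1),\gamma_0)$ and $\eta>0$ such that (13) tends to zero and $\gamma+4\alpha\eta<\gamma_0$. Lemma 2 applies with $\rho=n^{-\gamma'}$ for any $\gamma'\in(\gamma+4\alpha\eta,\gamma_0)$. □
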